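\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\,\mathrm{d}}

\begin{document}
\title{The Optimal Log-Concave R\'enyi Entropy Power Inequality in $\R^n$ for Orders $r\le n/(n+2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best constant, uniform in the number of summands, is found in the R\'enyi entropy power inequality (REPI) for independent log-concave vectors in $\R^n$, for every $n$ and every order $0<r\le n/(n+2)$. It equals $e_nr^{1/(1-r)}$, where $e_n$ is explicit, $e_1=\pi$, $e_2=3$ and $e_n\to e$. It is approached by long sums of radial exponential vectors. The proof writes each density as a mixture of components that behave like normal densities, and applies the Dembo--Cover--Thomas inequality with random exponents. The method also gives the best constant for $(-1/\beta)$-concave densities when $\beta\ge7n+4$ and $n/\beta<r\le n/(n+2)$. The log-concave formula is shown to fail for $n/(n+1)<r<1$.
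\end{abstract}

\section{Introduction}

Let $X$ be a random vector in $\R^n$ with density $f$. Its R\'enyi entropy of order $r\neq1$ and its R\'enyi entropy power are
\[
h_r(X)=\frac1{1-r}\log\int f^r,\qquad N_r(X)=e^{2h_r(X)/n}.
\]
We seek the largest $c$ such that
\begin{equation}\label{repi}
N_r\Bigl(\sum_{i=1}^mX_i\Bigr)\ge c\sum_{i=1}^mN_r(X_i)
\end{equation}
for all $m$ and all independent $X_1,\dots,X_m$ in a given class. For $r=1$ the answer is Shannon's $c=1$ \cite{Shannon}. For $r>1$, admissible constants were given by Bobkov and Chistyakov \cite{BC}, and refined for fixed $m$ by Ram and Sason \cite{RS}. For $r=\infty$, Madiman, Melbourne and Xu \cite{MMX} found the best constant in each dimension.

Orders below one behave differently. A construction of Li, Marsiglietti and Melbourne \cite{LMM} shows that no $c>0$ works for general densities once $r<n/(n+2)$. For log-concave densities, Marsiglietti and Melbourne \cite{MM} and Rioul \cite{Rioul} proved \eqref{repi} with constants that decrease, as $m\to\infty$, to
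\begin{equation}\label{old}
c=e\,r^{1/(1-r)}.
\end{equation}
Wu and Li \cite{WL} recently showed, using radial exponential densities of growing dimension, that no larger constant holds in all dimensions at once. Their result does not identify the best constant in any given dimension.

We find that constant, in every dimension, for all $r\le n/(n+2)$. With $\omega_n$ the volume of the unit ball, put
\[
e_n=\frac{2\pi(n+1)}{(n!\,\omega_n)^{2/n}}=\frac{n+1}2\biggl(\frac{\sqrt\pi}{\Gamma(\frac{n+1}2)}\biggr)^{2/n}.
\]
Thus $e_1=\pi$, $e_2=3$, $e_3=2\pi^{1/3}$, and $e_n$ tends to $e$ from above.

\begin{Theorem}\label{main}
Let $n\ge1$ and $0<r\le n/(n+2)$. For independent $X_1,\dots,X_m$ with log-concave densities on $\R^n$,
\begin{equation}\label{new}
N_r\Bigl(\sum_{i=1}^mX_i\Bigr)\ge e_n\,r^{1/(1-r)}\sum_{i=1}^mN_r(X_i).
\end{equation}
For each such $n$ and $r$, no larger constant is valid for all $m$.
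\end{Theorem}

For a given order $r<1$, this covers every dimension $n\ge2r/(1-r)$. We do not determine the best constant for $n/(n+2)<r<1$. Proposition~\ref{fails} shows that \eqref{new} is false for $n/(n+1)<r<1$.

The proof of \eqref{old} combines the inequality of Dembo, Cover and Thomas, which is tight for normal densities, with an entropy comparison that is tight for exponential ones. We remove this mismatch by applying the first inequality only to the components of a mixture, which are exactly normal when the summands are radial exponential.

Normal scale mixtures are classical \cite{AM}, and were used for sharp entropy inequalities by Eskenazis, Nayar and Tkocz \cite{ENT}. Most log-concave densities are not such mixtures, and the main step here, Theorem~\ref{decomp}, is a substitute that applies to all of them. Testing a REPI on the central limit theorem is an idea found in \cite{BC,LMM}.

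\section{Normalization and Known Inequalities}

We index the orders below one by $\tau>0$ through
\[
r(\tau)=\frac n{n+2\tau},\qquad\text{so that}\qquad N_{r(\tau)}(X)^\tau=\|f\|_{r(\tau)}.
\]
Write $r_0=r(1)=n/(n+2)$. The orders in Theorem~\ref{main} correspond to $\tau\ge1$. For $r=r(\tau)$ put
\[
g(\tau)=-\frac{\log r}{1-r}=\Bigl(1+\frac n{2\tau}\Bigr)\log\Bigl(1+\frac{2\tau}n\Bigr).
\]
The function $\tau g(\tau)$ tends to $0$ at $0$ and has second derivative $2/(n+2\tau)$.

Let $X^*$ be standard normal, and let $Y$ have the radial exponential density $e^{-|x|}/(n!\,\omega_n)$, whose covariance is $(n+1)\mathbf I$. Then $N_r(X^*)=2\pi e^{g(\tau)}$ and $N_r(Y)=(n!\,\omega_n)^{2/n}e^{2g(\tau)}$. Define
\begin{equation}\label{vw}
v_\tau(X)=\frac{N_{r(\tau)}(X)}{N_{r(\tau)}(X^*)},\qquad
w_\tau(X)=(n+1)\frac{N_{r(\tau)}(X)}{N_{r(\tau)}(Y)}=e_n\,e^{-g(\tau)}v_\tau(X).
\end{equation}
These are the variances per coordinate of the normal vector and of the radial exponential vector that have the same entropy as $X$. We use the same notation for densities. With $r=r(\kappa)$, inequality \eqref{new} becomes
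\begin{equation}\label{goal}
v_\kappa\Bigl(\sum_iX_i\Bigr)\ge\sum_iw_\kappa(X_i)\qquad(\kappa\ge1).
\end{equation}

Two elementary facts will be used. Since $h_r$ is nonincreasing in $r$,
\begin{equation}\label{mono}
e^{g(\tau)}v_\tau(X)\ \text{ is nondecreasing in }\tau.
\end{equation}
By the reverse Minkowski inequality, every mixture $f=\E f_U$ satisfies
\begin{equation}\label{mink}
v_\tau(f)^\tau\ge\E\,v_\tau(f_U)^\tau .
\end{equation}

The next result is the entropic form of the sharp reverse Young inequality \cite{BL}. A transport proof is given in \cite[Thm.~1]{Rioul}.

\begin{Theorem}[Dembo, Cover and Thomas \cite{DCT}]\label{dct}
If the $X_i$ are independent and $\tau_i\ge0$ have sum $\kappa>0$, then
\[
v_\kappa\Bigl(\sum_iX_i\Bigr)^\kappa\ge\prod_i\Bigl(\frac{\kappa\,v_{\tau_i}(X_i)}{\tau_i}\Bigr)^{\tau_i}.
\]
\end{Theorem}
Factors with $\tau_i=0$ are read as $1$, here and below. This is allowed because adding an independent summand cannot decrease $h_r$.

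\begin{Theorem}[Fradelizi, Madiman and Wang \cite{FMW}]\label{fmw}
If $f$ is log-concave and integrable, then $b\mapsto b^n\int f^b$ is log-concave on $(0,\infty)$. Consequently $w_\tau(X)$ is nonincreasing in $\tau$ for log-concave $X$.
\end{Theorem}

Finally, Stirling's formula gives $\log e_n=1+(1-\log2-2\epsilon)/n$ with $\frac1{6n+7}<\epsilon<\frac1{6n+6}$. Hence $\log e_n\le1+\frac1n(\frac13-\frac2{9n+6})=1+\frac1{3n+2}$. Since $g(\frac12)=(n+1)\log(1+\frac1n)\ge1+\frac1{2n+1}$,
\begin{equation}\label{stirling}
g(\tfrac12)-\log e_n\ge\frac1{6n+2}.
\end{equation}

\section{Decomposition of Log-Concave Densities}

Let
\[
p(\tau)=(1-\log2)(\tau-1)_++\tfrac12(\tau-1)_+^2.
\]

\begin{Definition}
A density $f$ has a \emph{decomposition of size $\lambda$} if it is a mixture $f=\E f_U$ and there is a random variable $s=s(U)\ge0$ with $\E s=\lambda$ such that
\begin{equation}\label{defdec}
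v_\tau(f_U)^\tau\ge s^\tau e^{-p(\tau)}\qquad\text{for all }0<\tau\le2.
\end{equation}
\end{Definition}

In particular, at all orders in $[r_0,1)$ simultaneously, $f_U$ has at least the entropy of $\mathcal N(0,s\mathbf I)$. Multiplying $s$ by a constant less than one gives any smaller size.

\begin{Theorem}\label{decomp}
Every log-concave $X$ has a decomposition of size $w_1(X)$.
\end{Theorem}

The proof is in Sections~\ref{secdecomp} and~\ref{secgamma}.

\section{Choice of the Exponents}

We shall apply Theorem~\ref{dct} to the components. The natural exponents are $\tau_i=\kappa s_i/\sum_js_j$, but these may exceed $1$, where \eqref{defdec} carries a penalty. To absorb it, we modify the power function where one summand dominates. A similar device appears in Nazarov and Podkorytov's proof of the sharp Khinchin inequality \cite{NP}.

For $1\le\kappa<2$ and $s\in[0,\infty)^m$, put $T=\sum_is_i$, $M=\max_is_i$ and
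\[
\Phi(s)=\begin{cases}T^\kappa,&M\le T/2,\\
(2M)^{\kappa-1}\bigl((2-\kappa)M+\kappa(T-M)\bigr),&M>T/2.\end{cases}
\]
The second expression is the tangent to $T\mapsto T^\kappa$ at $T=2M$.

\begin{Lemma}\label{phi}
The function $\Phi$ is convex in each variable separately. For $s\ne0$ there are $\tau_i\ge0$ with sum $\kappa$, equal for equal $s_i$, such that
\[
\prod_i(\kappa s_i/\tau_i)^{\tau_i}e^{-p(\tau_i)}\ge\Phi(s).
\]
\end{Lemma}

\begin{proof}
Fix $s_2,\dots,s_m$, with sum $y$. As a function of $s_1$, $\Phi$ is affine where another variable exceeds $T/2$, and equals $(s_1+y)^\kappa$ where none does. For $s_1>y$ its second derivative is
\[
2^{\kappa-1}\kappa(\kappa-1)(2-\kappa)s_1^{\kappa-3}(s_1-y)\ge0.
\]
At each junction both one-sided derivatives equal $\kappa T^{\kappa-1}$. This proves convexity.

If $M\le T/2$, take $\tau_i=\kappa s_i/T\le1$. The product is then $T^\kappa$.

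Otherwise, say $s_1=M>y$. Put $\eta=2-\kappa$, $D=\eta M+\kappa y$ and $z=\kappa y/D\in[0,\kappa/2)$. Take $\tau_1=\tau=\kappa-z$, and share $z$ among the other indices in proportion to $s_i$. Only $\tau_1$ can exceed $1$, so the product is $(\kappa M/\tau)^\tau D^ze^{-p(\tau)}$. Also $\Phi(s)=(2M)^{\kappa-1}D$ and $M/D=(1-z)/\eta$. With $\xi=\tau-1$ we have $1-z=\eta+\xi$, and we must show that
\[
\Delta(\tau):=\Bigl[\tau\log\frac\kappa\tau-(\kappa-1)\log2\Bigr]+(\eta+\xi)\log\frac{\eta+\xi}\eta\ \ge\ p(\tau)
\qquad\text{for }\tfrac\kappa2\le\tau\le\kappa.
\]
We have $\Delta(\kappa/2)=0$ and $\Delta'(\tau)=\log\frac{\kappa(\tau+1-\kappa)}{\tau(2-\kappa)}\ge0$, which settles $\tau\le1$.

Let $\tau>1$. Since $\eta+\xi\le1$, expanding $-\log(1-\frac\xi{\eta+\xi})$ shows that the last term of $\Delta$ is at least $\xi+\xi^2/2$. The bracket is concave in $\kappa\in[\tau,2]$, with endpoint values $-\xi\log2$ and $\xi\log2-\tau\log\tau$. Both are at least $-\xi\log2$, because $\tau\log\tau\le2\xi\log2$ on $[1,2]$. Hence $\Delta(\tau)\ge p(\tau)$.
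\end{proof}

\begin{Proposition}\label{sum}
Let $\kappa\ge1$ and let $X_1,\dots,X_m$ be independent. Suppose that $X_i$ has a decomposition of size $\lambda_i>0$ and that, for some $\gamma\ge0$,
\begin{equation}\label{whole}
v_\tau(X_i)^\tau\ge\lambda_i^\tau e^{\gamma(\tau-1/2)}\qquad(0<\tau\le\kappa,\ 1\le i\le m).
\end{equation}
Then $v_\kappa(\sum_iX_i)\ge\sum_i\lambda_i$.
\end{Proposition}

\begin{proof}
By scaling, assume $\sum_i\lambda_i=1$. Let $S=\sum_iX_i$. The mixing variables, and hence the $s_i$, are taken independent.

\emph{Case 1: $\kappa<2$ and all $\lambda_i\le\frac12$.} Apply \eqref{mink} to $S$, and then Theorem~\ref{dct} to the components, with the exponents of Lemma~\ref{phi}. Jensen's inequality in one variable at a time gives
\[
v_\kappa(S)^\kappa\ge\E\,\Phi(s_1,\dots,s_m)\ge\Phi(\lambda_1,\dots,\lambda_m)=1.
\]

\emph{Case 2: $\kappa<2$ and, say, $\lambda_1>\frac12$.} Decompose only $X_2,\dots,X_m$. Put $a=\lambda_1e^\gamma/2$ and apply Lemma~\ref{phi} to $(a,a,s_2,\dots,s_m)$. Give $X_1$ the sum $\tau$ of the first two exponents, which are equal. By \eqref{whole}, its factor in Theorem~\ref{dct} is at least $e^{-\gamma/2}\bigl(\frac{\kappa a}{\tau/2}\bigr)^\tau$. No entry of $(a,a,\lambda_2,\dots,\lambda_m)$ exceeds half of their sum, so
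\[
v_\kappa(S)^\kappa\ge e^{-\gamma/2}\,\E\,\Phi(a,a,s_2,\dots,s_m)
\ge e^{-\gamma/2}(\lambda_1e^\gamma+1-\lambda_1)^\kappa\ge e^{\gamma(\kappa\lambda_1-1/2)}\ge1.
\]

\emph{Case 3: $\kappa\ge2$.} We use induction on $m$, for all $\kappa\ge1$ together. For $m=1$ the claim follows from \eqref{whole}. For $m\ge2$, assume $\lambda_m\le\frac12$, and put $y=1-\lambda_m$ and $S'=S-X_m$. The hypotheses persist when $\kappa$ is decreased, so $v_\tau(S')\ge y$ for all $1\le\tau\le\kappa$.

If $\kappa\lambda_m\ge1$, apply Theorem~\ref{dct} to $X_m$ and $S'$ with exponents $\kappa\lambda_m$ and $\kappa y\ge1$. By \eqref{whole} this gives $v_\kappa(S)\ge1$.

If $\kappa\lambda_m<1$, decompose $X_m$ only. Give its component the exponent $\tau=\min\{1,\kappa s_m/(s_m+y)\}$, and give $S'$ the exponent $\kappa-\tau\ge1$. Then $v_\kappa(S)^\kappa\ge\E F(s_m)$, where
\[
F(s)=(s+y)^\kappa\ \text{ for }s\le\frac y{\kappa-1},\qquad
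F(s)=\kappa s\Bigl(\frac{\kappa y}{\kappa-1}\Bigr)^{\kappa-1}\ \text{ otherwise}.
\]
The second piece is tangent to the first, so $F$ is convex. As $\lambda_m<y/(\kappa-1)$, we get $\E F(s_m)\ge F(\lambda_m)=1$.
\end{proof}

\section{The Optimal REPI for Log-Concave Densities}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $r=r(\kappa)$ and $\lambda_i=w_\kappa(X_i)$. By Theorem~\ref{fmw}, $w_\tau(X_i)\ge\lambda_i$ for $\tau\le\kappa$. Theorem~\ref{decomp} therefore gives a decomposition of size $\lambda_i$, and \eqref{vw} gives
\[
\tau\log\frac{v_\tau(X_i)}{\lambda_i}\ge G(\tau):=\tau\bigl(g(\tau)-\log e_n\bigr).
\]
The function $G$ is convex, $G(0+)=0$, and $G(\frac12)\ge0$ by \eqref{stirling}. So $G(\tau)\ge\gamma(\tau-\frac12)$ with $\gamma=G'(\frac12)\ge0$. This is \eqref{whole}, and Proposition~\ref{sum} yields \eqref{goal}.

For optimality we use \cite[Thm.~7]{LMM}: for i.i.d.\ centered log-concave vectors and $0<r<1$, the entropy $h_r(m^{-1/2}\sum_{i\le m}X_i)$ tends to that of the normal vector with the same covariance. For copies of $Y$ this says that $v_\kappa(\sum_iX_i)/m\to n+1=w_\kappa(Y)$. So the ratio of the two sides of \eqref{goal} tends to $1$.
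\end{proof}

The range of orders in \eqref{new} cannot be enlarged by much.

\begin{Proposition}\label{fails}
If $n/(n+1)<r<1$, then \eqref{new} fails for some i.i.d.\ log-concave vectors.
\end{Proposition}

\begin{proof}
Let $r=r(\kappa)$. Let $X$ have density proportional to $e^{-\max(|x|,a)}$, and let $\delta$ be the fraction of the mass of $e^{-|x|}$ removed by this flattening. As $a\to0$, the integral of the $r$th power loses a fraction $r^{n+1}\delta+o(\delta)$, and the second moment loses $o(\delta)$. After normalization, $X$ has variance $(n+1)(1+\delta+o(\delta))$ per coordinate, while
\[
w_\kappa(X)=(n+1)\Bigl(1+\frac{1-r^n}\kappa\,\delta+o(\delta)\Bigr).
\]
The coefficient $(1-r^n)/\kappa=\frac2n(r+\dots+r^n)$ is strictly increasing in $r$. At $r=n/(n+1)$ it equals $2(1-r^n)\ge1$. So for small $a$, $w_\kappa(X)$ exceeds the variance, and the limit theorem just quoted contradicts \eqref{new} for large $m$.
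\end{proof}

\section{The Optimal REPI for Heavier Tails}

A density is \emph{$(-1/\beta)$-concave} if it equals $W^{-\beta}$ for a convex $W:\R^n\to(0,\infty]$. A REPI for this class was proved in \cite[Thm.~2]{LMM}. Let $\Gamma_k$ denote a gamma variable of shape $k$ and scale $1$, independent of everything else. The vector $Y_\beta=Y/\Gamma_{\beta-n}$ has density proportional to $(1+|x|)^{-\beta}$ and variance $\sigma_\beta^2=\frac{n+1}{(\beta-n-1)(\beta-n-2)}$ per coordinate.

\begin{Theorem}
Let $\beta\ge7n+4$ and $n/\beta<r\le n/(n+2)$. For $(-1/\beta)$-concave densities on $\R^n$, the best constant in \eqref{repi} valid for all $m$ is
\[
c=\frac{N_r(\sigma_\beta X^*)}{N_r(Y_\beta)}
=\frac{e_n\,r^{-1/(1-r)}}{(\beta-n-1)(\beta-n-2)}\prod_{k=1}^n\Bigl(\frac{\beta r-k}{(\beta-k)^r}\Bigr)^{\frac2{n(1-r)}}.
\]
\end{Theorem}

\begin{proof}
Let $r=r(\kappa)$. Let $X$ have density $f$ proportional to $W^{-\beta}$, and put $\lambda=\sigma_\beta^2N_r(X)/N_r(Y_\beta)$. We check the two hypotheses of Proposition~\ref{sum}.

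By \cite{FLM} (see \cite[Thm.~18]{LMM}), $q\mapsto\prod_{k=1}^n(q-k/\beta)\int f^q$ is log-concave for $q>n/\beta$. It is log-affine for $Y_\beta$, so $N_q(X)/N_q(Y_\beta)$ is nondecreasing in $q$. With \eqref{mink} applied to $Y_\beta$, this gives, for $\tau\le\kappa$,
\[
\tau\log\frac{v_\tau(X)}\lambda\ge G(\tau)+\log\E\,\Gamma_{\beta-n}^{-2\tau}-\tau\log\E\,\Gamma_{\beta-n}^{-2}.
\]
The right side is convex and vanishes at $0$. At $\tau=\frac12$ it equals $G(\frac12)-\frac12\log(1+\frac1{\beta-n-2})$, which is nonnegative by \eqref{stirling}. As before, \eqref{whole} follows.

Next, $f$ is a mixture of the log-concave densities $f_b=e^{-bW}/\int e^{-bW}$, with weights proportional to $b^{\beta-1}\int e^{-bW}$. Put $\Psi(b)=b^ne^b\int e^{-bW}$ and $k=\beta-n-2$. Using $N_{r_0}=\|\cdot\|_{r_0}$ and $W^{-\alpha}=\Gamma(\alpha)^{-1}\int b^{\alpha-1}e^{-bW}\d b$, we find
\begin{equation}\label{ratio}
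\E\,w_1(f_b)=\sigma_\beta^2\,\frac{N_{r_0}(X)}{N_{r_0}(Y_\beta)}\cdot
\frac{\E\bigl[\Psi(r_0\Gamma_k)^{1/r_0}\bigr]}{\bigl(\E\,\Psi(\Gamma_{r_0k})\bigr)^{1/r_0}}.
\end{equation}
The constant is read off from $W=1+|x|$, for which $\Psi$ is constant.

The density of $r_0\Gamma_k$ exceeds that of $\Gamma_{r_0k}$ exactly on a bounded interval $(b',b'')$ with $b'>0$. We may multiply $W$ by any positive constant, and $\inf W>0$ by integrability. When $\inf W=1$, convexity of $W$ makes $\Psi$ nondecreasing. When the multiplier tends to infinity, $\Psi(b'')/\Psi(b')\to0$. So we can arrange that $\Psi(b')=\Psi(b'')$.

By Theorem~\ref{fmw}, $\Psi$ is log-concave. It is therefore at least this common value inside the interval and at most this value outside, which gives $\E\Psi(r_0\Gamma_k)\ge\E\Psi(\Gamma_{r_0k})$. By Jensen's inequality the last factor in \eqref{ratio} is at least $1$, so $\E w_1(f_b)\ge\lambda$. Decomposing each $f_b$ by Theorem~\ref{decomp} gives a decomposition of $X$ of size $\lambda$. Proposition~\ref{sum} now proves the inequality.

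For optimality, condition $Y_\beta$ on a centered ball. The result is $(-1/\beta)$-concave, radial, unimodal and compactly supported. For radial unimodal densities of compact support, $h_r$ converges along the central limit theorem \cite[Thm.~12]{LMM}. Let first $m$ and then the radius tend to infinity.
\end{proof}

\section{A Subordination Proof of Theorem~\ref{decomp}}\label{secdecomp}

Put $b_2=\frac{n+1}{n+2}$ and
\[
b_1=\sqrt{r_0},\quad t_0=\frac n{b_2}\Bigl(1+\frac1{3(n+1)}\Bigr)\quad(n\ge2),\qquad\qquad
b_1=\frac9{16},\quad t_0=\frac95\quad(n=1).
\]
In both cases $b_1\le\sqrt{r_0}<b_2$. These values are chosen for the following lemma, proved in Section~\ref{secgamma}.

\begin{Lemma}\label{gamma}
We have
\begin{align}
\P(\Gamma_{n+2}\ge b_2t)&\ge\P(\Gamma_{n+1}\ge r_0t)&&(0\le t\le t_0),\label{left}\\
\E\min\{1,(b_1t/\Gamma_{n+2})^n\}&\ge\E\min\{1,(r_0t/\Gamma_{n+1})^n\}&&(t\ge t_0).\label{right}
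\end{align}
\end{Lemma}

\emph{Step 1: normalizing the potential.} Take $f$ upper semicontinuous, and write $f\propto e^{-V_0}$ with $V_0$ convex and $\min V_0=0$. By the Brunn--Minkowski inequality, $\rho_0(t)=(\mathrm{vol}\{V_0\le t\}/\omega_n)^{1/n}$ is concave on $[0,\infty)$. It is also continuous and nondecreasing. Let $t_*$ be the smallest maximizer of $\rho_0(t)e^{-t/t_0}$, and put $\sigma=\rho_0(t_*)/t_0$. Then $\sigma$ is a supergradient of $\rho_0$ at $t_*$, so
\[
\rho_0(t)\le\sigma(t+t_0-t_*)\qquad(t\ge0).
\]
Taking $t=0$ shows that $t_*\le t_0$. Set $V=V_0+t_0-t_*\ge0$ and
\[
\rho(t)=\bigl(\mathrm{vol}\{V\le t\}/\omega_n\bigr)^{1/n},\qquad j(t)=\bigl(\rho(t)/\sigma t\bigr)^n.
\]
Then $0\le j\le1=j(t_0)$. By concavity, $j$ is nondecreasing before $t_0$ and nonincreasing after it. With $j_-(t)=j(\min\{t,t_0\})$ and $j_+(t)=j(\max\{t,t_0\})$, we have
\[
j=j_-j_+=j_-+j_+-1.
\]
The derivative of $t^nj_+(t)$ with respect to $t^n$ is $1$ before $t_0$ and $(\rho/\sigma t)^{n-1}\rho'/\sigma$ after it. It is thus nonnegative and nonincreasing. So there are random variables $A\in[0,t_0]$ and $B\in[t_0,\infty]$ such that, for almost every $t$,
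\begin{equation}\label{AB}
j_-(t)=\P(A\le t),\qquad j_+(t)=\E\min\{1,(B/t)^n\}.
\end{equation}

\emph{Step 2: the mixture.} Substitute $t=V(x)\ge0$ in the identity
\[
e^{-t}=\int_0^\infty(2\pi u)^{-1/2}e^{-u/2}e^{-t^2/2u}\d u.
\]
This writes $f$ as a mixture of the densities $f_u\propto e^{-V^2/2u}$. Let $\chi_k$ denote a chi variable with $k$ degrees of freedom. Put $\psi(y)=\E\,j(\chi_{n+2}/y)$, and define $\psi_\pm$ from $j_\pm$ in the same way. Then $\psi=\psi_-+\psi_+-1$, where $\psi_-$ is nonincreasing and $\psi_+$ is nondecreasing. Integrating over the level sets of $V$ gives
\begin{equation}\label{layers}
\int e^{-V^2/2u}=(2\pi\sigma^2u)^{n/2}\,\psi(u^{-1/2}),\qquad
\int e^{-bV}=n!\,\omega_n(\sigma/b)^n\,\E\,j(\Gamma_{n+1}/b).
\end{equation}
For independent factors, $\chi_k\chi_{k+1}$ has the law of $\Gamma_k$, by the duplication formula. Hence the mixing variable $U$ has density $\psi(u^{-1/2})/Z$ with respect to the law of $\chi_{n+1}^2$, where $Z=\E\,j(\Gamma_{n+1})$. The second formula in \eqref{layers} also gives
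\begin{equation}\label{w1}
w_1(X)=\frac{(n+1)\sigma^2}Z\bigl(\E\,j(\Gamma_{n+1}/r_0)\bigr)^{1/r_0}.
\end{equation}

The function $\psi$ is log-concave. Indeed, a change of variable in \eqref{layers} gives
\[
\psi(y)=(2\pi\sigma^2)^{-n/2}\int\exp\bigl(-\tfrac12[yV(z/y)]^2\bigr)\d z.
\]
The function $yV(z/y)$ is nonnegative and jointly convex, so its square is convex, and Pr\'ekopa's theorem on marginals \cite{Prekopa} applies.

\emph{Step 3: one bound for all orders in $[b_1^2,1)$.} Let $q=r(\tau)$, $y=u^{-1/2}$ and $a=(1-r_0)/(1-q)$. By \eqref{layers},
\[
v_\tau(f_u)=\frac{\sigma^2u}{\psi(y)}\,L_q(y)^{1/r_0},\qquad L_q(y)=\psi(\sqrt q\,y)^a\,\psi(y)^{1-a}.
\]
We claim that, for $b_1^2\le q<1$,
\begin{equation}\label{L}
L_q(y)\ge L(y):=\bigl(\psi_-(b_2y)+\psi_+(b_1y)-1\bigr)_+.
\end{equation}

If $q\ge r_0$, then $a\ge1$. Put
\[
b=1-a(1-\sqrt q)=1-\frac{1-r_0}{1+\sqrt q}\in[\sqrt{r_0},b_2].
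\]
Since $\sqrt q=\frac1ab+(1-\frac1a)$, log-concavity gives $L_q(y)\ge\psi(by)$. The monotonicity of $\psi_\pm$ then yields \eqref{L}.

The remaining case is $n=1$ and $b_1^2\le q<\frac13$, where $0.97<a<1$. The density of $\chi_3^3$ is proportional to $\exp(-x^{2/3}/2)$, which is log-convex. Log-convexity is preserved by mixtures, so $\psi_-(y)=\P(\chi_3^3\ge A^3y^3)$ is a log-convex function of $y^3$. As $aq^{3/2}+1-a<0.23<b_2^3$, we get
\[
\psi_-(\sqrt q\,y)^a\,\psi_-(y)^{1-a}\ge\psi_-(b_2y).
\]
The ratio $R=\psi/\psi_-$ is the mean of the nonincreasing function $j_+$ under the density proportional to $j_-(t)t^2e^{-y^2t^2/2}$. It is therefore nondecreasing in $y$, and
\[
L_q(y)\ge\psi_-(b_2y)R(b_1y)\ge\psi_-(b_2y)-\psi_-(b_1y)\bigl(1-R(b_1y)\bigr)=\psi_-(b_2y)+\psi_+(b_1y)-1.
\]
This proves \eqref{L}.

Define $s(u)=\sigma^2uL(y)^{1/r_0}/\psi(y)$, and let $r(\tau_1)=b_1^2$. We have shown that $v_\tau(f_u)\ge s(u)$ for $0<\tau\le\tau_1$.

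\emph{Step 4: smaller orders.} For $\tau>\tau_1$, \eqref{mono} gives $v_\tau(f_u)^\tau\ge s(u)^\tau e^{-Q(\tau)}$, where $Q(\tau)=\tau(g(\tau)-g(\tau_1))$. Here
\[
Q(\tau_1)=0,\qquad Q'(\tau_1)=1-\frac n{2\tau_1}\log\Bigl(1+\frac{2\tau_1}n\Bigr),\qquad Q''(\tau)=\frac2{n+2\tau}\le\frac23.
\]
If $n\ge2$, then $\tau_1=1$ and $Q'(1)\le1-\log2$, so $Q\le p$. If $n=1$, then $\tau_1=\frac{175}{162}>1.08$ and $Q'(\tau_1)<0.47$. With $\xi=\tau-\tau_1$,
\[
p(\tau)-Q(\tau)\ge0.3(\xi+0.08)+\tfrac12(\xi+0.08)^2-0.47\xi-\tfrac13\xi^2\ge0.024-0.09\xi+\tfrac16\xi^2>0.
\]
Thus \eqref{defdec} holds.

\emph{Step 5: the size.} Weighting the law of $\chi_{n+1}^2$ by $u/(n+1)$ gives the law of $\chi_{n+3}^2$. By Jensen's inequality,
\[
\E\,s(U)=\frac{(n+1)\sigma^2}Z\,\E\bigl[L(1/\chi_{n+3})^{1/r_0}\bigr]\ge\frac{(n+1)\sigma^2}Z\bigl(\E\,L(1/\chi_{n+3})\bigr)^{1/r_0}.
\]
Since $\chi_{n+2}\chi_{n+3}$ has the law of $\Gamma_{n+2}$,
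\[
\E\,L(1/\chi_{n+3})\ge\E\,j_-(\Gamma_{n+2}/b_2)+\E\,j_+(\Gamma_{n+2}/b_1)-1\ge\E\,j(\Gamma_{n+1}/r_0).
\]
The last step uses \eqref{AB}, with \eqref{left} at $t=A$ and \eqref{right} at $t=B$. By \eqref{w1}, $\E\,s(U)\ge w_1(X)$, and Theorem~\ref{decomp} follows.\hfill\qedsymbol

\section{Proof of Lemma~\ref{gamma}}\label{secgamma}

From $\P(\Gamma_{k+1}\ge x)=\P(\Gamma_k\ge x)+x^ke^{-x}/k!$ one obtains
\[
\E\bigl(1-(x/\Gamma_{n+1})^n\bigr)_+=\P(\Gamma_n\ge x),\qquad
\E\bigl(1-(x/\Gamma_{n+2})^n\bigr)_+=\P(\Gamma_n\ge x)+\frac{n\,x^ne^{-x}}{(n+1)!}.
\]
Hence, for $t>0$, \eqref{left} is equivalent to $I_-(t)\le1$ and \eqref{right} to $I_+(t)\ge1$, where
\[
I_-(t)=(n+1)\int_{r_0/b_2}^1z^ne^{b_2t(1-z)}\d z,\qquad
I_+(t)=(n+1)\int_{r_0/b_1}^1z^{n-1}e^{b_1t(1-z)}\d z.
\]
Both functions increase with $t$, so it suffices to treat $t=t_0$.

For $n=1$ the two conditions reduce to $e^{0.6}\le1.825$ and $e^{0.4125}\ge1.50625$. They hold, since $e^{0.6}=1.822\ldots$ and $e^{0.4125}=1.510\ldots$

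Let $n\ge2$ and $h=1/(n+1)\le\frac13$, so that $b_2t_0=n(1+h/3)$ and $r_0/b_2=1-h$. Substituting $z=1-h\xi$ and using $\log(1-x)\le-x-x^2/2-x^3/3$ gives
\[
I_-(t_0)\le\int_0^1\exp\Bigl(nh^2\Bigl[\frac\xi3-\frac{\xi^2}2-\frac{h\xi^3}3\Bigr]\Bigr)\d\xi.
\]
The bracket has mean $-h/12$ and lies in $[-\frac5{18},\frac1{18}]$. By Hoeffding's lemma, and since $nh^2<h$,
\[
\log I_-(t_0)\le-\frac{nh^3}{12}+\frac{(nh^2)^2}{72}<0.
\]

For $I_+$, put $y=(1-b_1)/(1+b_1)<\frac15$. Then
\[
h=\frac{2y}{1+y^2},\qquad ny=\frac{(1-y)^2}2,\qquad\frac{b_1}{b_2}=\frac{1-y^2}{1+y^2},\qquad(n+1)(1-b_1)=\frac{1+y^2}{1+y}.
\]
The integration runs over $[b_1,1]$. On this interval $1-z$ has mean $y/(1+y)$, and $\log z$ has mean $-\log(1+y)-\mu$, where
\[
\mu=\sum_{k\ge1}\frac{y^{2k}}{2k(2k+1)}\in\Bigl[\frac{y^2}6,\ \frac{y^2}6+\frac{y^4}{12}\Bigr].
\]
Jensen's inequality gives
\[
\log I_+(t_0)\ge\log(1+y^2)+\mu+\frac{(1-y)^2}2\Bigl[\frac{(1+h/3)(1-y)}{1+y^2}-\frac{\log(1+y)+\mu}y\Bigr].
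\]
Since $h\ge2y-2y^3$ and $(1+y^2)^{-1}\ge1-y^2$, the first fraction in the bracket is at least $1-\frac y3-\frac{5y^2}3-\frac{y^3}3$. The second is at most $1-\frac y3+\frac{y^2}3+\frac{y^3}{12}$. Therefore
\[
\log I_+(t_0)\ge y^2-\frac{y^4}2+\frac{y^2}6-(1-y)^2\Bigl(1+\frac{5y}{24}\Bigr)y^2\ge\frac{y^2}6-\frac{y^4}2>0.
\]
This proves the lemma.\hfill\qedsymbol

\end{document}
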